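# An FPTAS for the Δ-modular Multidimensional Knapsack Problem in Time Almost Linear in n + Δ/ε

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $m\ge2$, the $m$-dimensional knapsack problem has no FPTAS unless $P=NP$. Gribanov gave one for constraint matrices whose rank-order minors are bounded by $\Delta$. For fixed $m$, it uses $O(n\cdot(1/\varepsilon)^{m+3}\cdot\Delta)$ operations.

For all fixed $m$ and $\delta>0$, we give a deterministic FPTAS with the complexity bound
$$\tilde O\bigl(n+(\Delta/\varepsilon)^{\delta}\cdot\Delta\cdot\min\{n,\Delta,1/\varepsilon\}\bigr).$$
In particular, time $\tilde O(n+(\Delta/\varepsilon)^{1+\delta})$ suffices. The dependence on $n$ becomes additive, and the exponent of $1/\varepsilon$ no longer grows with $m$. The algorithm works for arbitrary bounded integer programs with $m$ constraints, where it finds a feasible solution with additive error $\varepsilon\|c\|_\infty$. For $m\ge3$, an exponent of $\Delta$ below one would give a Subset Sum algorithm that is sublinear in the target.

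## 1 Introduction

### 1.1 Basic Definitions and Notations

For an integer matrix $A$, we write $A_j$ for its $j$-th column and $A_J$ for the columns indexed by $J$. Let $\Lambda(A)$ be the lattice generated by the columns. A *basis* of $A$ is a sub-matrix formed by $\operatorname{rank}(A)$ linearly independent columns. "Symmetric" means symmetric about the origin.

**Definition 1.** Let $\Delta_k(A)$ be the largest absolute value of a $k\times k$ minor of $A$, and let $\Delta(A)=\Delta_{\operatorname{rank}(A)}(A)$. Put
$$\nu(A)=\max\{[\Lambda(A):\Lambda(B)] : B\text{ is a basis of }A\}.$$
For rank zero, put $\Delta(A)=\nu(A)=1$.

Linear maps that are injective on the column space preserve $\nu$. Restricting to a maximal independent set of rows therefore gives $1\le\nu(A)\le\Delta(A)$. If $A$ has $m$ rows and $\Lambda(A)=\mathbb Z^m$, then $\nu(A)=\Delta(A)$.

Deleting columns never increases $\nu$. Indeed, extend a basis $B'$ of the smaller matrix $A'$ to a basis $B$ of $A$. Then $\Lambda(A')/\Lambda(B')$ embeds into $\Lambda(A)/\Lambda(B)$.

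We count bit operations with random access. Let $\varphi$ bound the bit length of $n$, of $\varepsilon$, and of each single input number. The notation $\tilde O$ hides a polynomial in $\varphi$. This polynomial and all $O$-constants may depend on the fixed parameters $m$ and $\delta$.

### 1.2 Description of Results and Related Work

Given $A\in\mathbb Z_+^{m\times n}$, $b\in\mathbb Z_+^m$ and $c,u\in\mathbb Z_+^n$, the *bounded $m$-dimensional knapsack problem* is
$$\max\{c^\top x : Ax\le b,\ 0\le x\le u,\ x\in\mathbb Z^n\}.\tag{$m$-BKP}$$
It is called *$\Delta$-modular* if $\Delta(A)\le\Delta$.

Without such a restriction, there is no FPTAS for $m\ge2$ unless $P=NP$ [13]. See [3] for recent general approximation schemes. The main theorem of Gribanov [10] gives an FPTAS for the $\Delta$-modular case with
$$O\bigl(n\cdot(1/\varepsilon)^{m+3}\cdot\Delta\bigr)\tag{1}$$
arithmetic operations for fixed $m$. We know of no later improvement in these parameters. Our main result is the following.

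**Theorem 1.** *For all fixed $m$ and $\delta>0$, the $\Delta$-modular $m$-BKP has a deterministic FPTAS with the complexity bound*
$$\tilde O\bigl(n+(\Delta/\varepsilon)^{\delta}\cdot\Delta\cdot\min\{n,\Delta,1/\varepsilon\}\bigr).\tag{2}$$

We prove it in Section 2.

**Corollary 1.** *The FPTAS satisfies both of the bounds*
$$\tilde O\bigl(n+(\Delta/\varepsilon)^{1+\delta}\bigr)\quad\text{and}\quad\tilde O\bigl(n\cdot(1/\varepsilon)^{\delta}\cdot\Delta^{1+\delta}\bigr).$$

Our algorithm does not need the input to be non-negative, so we state a more general result.

**Definition 2.** Given $A\in\mathbb Z^{m\times n}$, $b^-,b^+\in\mathbb Z^m$, $c\in\mathbb Z^n$ and $u\in\mathbb Z^n_+$, the *bounded ILP with $m$ constraints* is
$$\max\{c^\top x : b^-\le Ax\le b^+,\ 0\le x\le u,\ x\in\mathbb Z^n\}.\tag{$m$-BILP}$$

**Theorem 2.** *Let $\Delta(A)\le\Delta$ and $0<\varepsilon<1$. Within the bound (2), a deterministic algorithm either proves that the $m$-BILP is infeasible, or finds a feasible $x$ with $c^\top x\ge \mathrm{OPT}-\varepsilon\|c\|_\infty$.*

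An additive error below one gives an optimal solution.

**Corollary 2.** *With $\Gamma=\|c\|_\infty+2$, the $m$-BILP can be solved exactly in time $\tilde O\bigl(n+(\Delta\Gamma)^\delta\cdot\Delta\cdot\min\{n,\Delta,\Gamma\}\bigr)$.*

Lower bounds for an FPTAS were left open in [10]. The next statement, proved in Section 3, shows what a smaller exponent of $\Delta$ would require.

**Theorem 3.** *Fix $m\ge3$ and $0<\gamma<1$. Suppose that the $\Delta$-modular $m$-BKP has an FPTAS with complexity $\operatorname{poly}(n,1/\varepsilon,\varphi)\cdot\Delta^{1-\gamma}$. Then Subset Sum with $n$ numbers and target $\tau$ can be solved in time $\operatorname{poly}(n,\log\tau)\cdot\tau^{1-\gamma}$.*

Such a Subset Sum algorithm was excluded under SETH in [1]. In view of the recent results against ETH (see [15]), we claim only the reduction.

**Remark 1 (Results in terms of the largest entry).** The closest recent work uses the parameter $\Delta_1=\Delta_1(A)$.

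- Jin and Mao [12], and independently Chen, Mao and Zhang [5], solve Subset Sum in time $O(n+\Delta_1^{1+o(1)})$. The paper [5] also treats feasibility with several equations.
- Chen, Mao and Zhang [6] solve the $m$-BILP in time $\tilde O(n+\Delta_1^{2m+\delta})$. Chen, Lian, Mao and Zhang [4] reduce the exponent to $1.99986\,m$, or to $1.9602\,m$ with randomization.
- Jansen and Schumacher, as quoted in [4, Section 1.1], solve it in time $\Delta_1^{(1+\delta)m}$ multiplied by a polynomial in the whole input length.

These bounds do not imply Theorem 1. We always have $\Delta(A)=O(\Delta_1^m)$, but $\Delta_1$ can be arbitrarily large for a given $\Delta(A)$. Row operations do not preserve inequalities, and adding slack columns replaces $\Delta(A)$ by the largest minor of *any* order. Even when $\Delta=\Theta(\Delta_1^m)$, none of these optimization bounds is almost linear in $n+\Delta/\varepsilon$. On the other hand, they are exact and contain no factor $(1/\varepsilon)^\delta$.

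**Remark 2 (Origin of the method).** The overall scheme appears in [5, 6, 12]. A small reserve of items repairs rounding errors, additional coordinates expose arithmetic obstacles, and Macbeath regions handle the boundary. Macbeath regions in an epigraph, their selection by decreasing gap, and a normalized volume as the progress measure appear in [4, 6]. Lemma 3 uses the colour-coding idea of Bringmann [2]. Lemma 5 extends the overlap lemma of Ewald, Larman and Rogers [9].

We add three ingredients.

1. The recursion carries a polyhedral constraint on $Ax$, so no slack columns appear. Such constraints are also studied in [8].
2. Only few costs are rounded along any branch, however many items a solution contains. This gives the almost linear dependence on $1/\varepsilon$.
3. The reserve has a short elementary construction. It replaces the progression structure theorems used in [5, 6, 12], such as that of Conlon, Fox and Pham [7].

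**Remark 3 (What is lost).** Up to factors polynomial in $\varphi$, and with a suitable $\delta$, the bound (2) improves on (1) whenever $n$ or $1/\varepsilon$ is at least a fixed positive power of $\Delta$. If both are $\Delta^{o(1)}$, then (1) can be smaller. Our constants grow rapidly with $m$ and $1/\delta$.

## 2 Proof of Theorems 1 and 2

### 2.1 Geometric Tools

All dimensions below are bounded by a constant. We use two classical results on rational polyhedra.

- **Linear programming** [11, Chapter 6]. Optimization and separation are polynomially equivalent. Given an optimization oracle for a polytope, any of its points can be written in polynomial time as a convex combination of $O(1)$ vertices. Consequently, polynomially many oracle calls suffice to optimize over a polyhedron built from such polytopes and explicit polyhedra by $O(1)$ sums, intersections and affine maps.
- **Flatness** [14; 11, Section 6.7]. For a non-empty polytope $\Phi\subset\mathbb R^h$ given by an optimization oracle, a polynomial-time algorithm does one of three things. It finds an integer point of $\Phi$, or proves that the affine hull of $\Phi$ has no integer point, or finds $d\in\mathbb Z^h$ with $0<\max_\Phi d^\top z-\min_\Phi d^\top z=O(1)$.

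**Lemma 1.**

*(a) For a symmetric $h$-dimensional polytope $K$ with an optimization oracle, we can find a matrix $B$ of $h$ vertices such that $K\subseteq 2^hB[-1,1]^h\subseteq h2^hK$.*

*(b) Let $S\subset\mathbb R^h$ be a symmetric convex body and $\alpha=O(1)$. Every translate of $\alpha S$ contains $O(|S\cap\mathbb Z^h|)$ integer points.*

*(c) If also $S\supseteq B[-1,1]^h$ for a non-singular integer matrix $B$, then $|S\cap\mathbb Z^h|\le2^h\operatorname{vol}S$.*

*Proof.* (a) For $i=1,\dots,h$, choose a linear functional $\phi_i$ that vanishes on $B_1,\dots,B_{i-1}$ but not on $K$. Let $B_i$ be a vertex maximizing it. For $\sum_l\xi_lB_l\in K$, applying $\phi_i$ gives $|\xi_i|\le1+\sum_{l>i}|\xi_l|$. Hence $|\xi_i|\le2^{h-i}$. The second inclusion follows from convexity.

(b) Cover the translate by $O(1)$ translates of $S/2$. Integer points in one of them differ by elements of $S\cap\mathbb Z^h$.

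(c) The cells $B(z+[0,1)^h)$, $z\in\mathbb Z^h$, that meet $S$ lie in $2S$. Each contains as many integer points as its volume. ∎

### 2.2 Tasks and Their Normalization

Assume that $1/\delta\ge4$ is an integer. We will prove (2) with the exponent $(2m+20)\delta$ in place of $\delta$, which suffices.

Choose an integer $V\ge\nu(A)/\varepsilon$ with $V=O(\Delta/\varepsilon)$ that exceeds a sufficiently large constant. This is possible because Lemma 1(a), applied to $\operatorname{conv}\{\pm A_j\}$, estimates $\nu(A)$ within a constant factor. Put
$$H=m+2/\delta,\qquad \kappa=2\cdot H!\,2^{H^2},\qquad \chi=\min\{n,\Delta,1/\varepsilon\},$$
$$L=\lceil2\log_2V\rceil,\qquad R=\lceil V^\delta\rceil,\qquad F=\lceil V^{\delta/H^2}\rceil,\qquad \rho=FR,$$
$$Q=2\kappa RL^2,\qquad k=2Q(L+H),\qquad t_0=kL,\qquad t=5t_0 .$$
Thus $t=O(RL^4)$. Since $V$ is large, $4(L+H)t\le\rho$ and $R\ge2(H+1)LV^{\delta/2}$.

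Fix the variables with zero columns optimally. Scale the costs, *without rounding*, so that $\|c\|_\infty=N$. The integer $N=O(\rho/\varepsilon)$, with $N\le V^2$, is chosen in Section 2.7. If $c=0$, no scaling is needed.

Regard the $j$-th variable as $u_j$ binary *items*. Items with equal columns form a *group*. We sort each group by cost once and store it as runs with prefix sums. This takes time $\tilde O(n)$.

**Definition 3.** A *task* consists of:

- a set $U$ of items that meets each group in an interval of its order;
- a matrix $W\in\mathbb Z^{h\times U}$ whose columns are non-zero, and are equal exactly for items of the same group;
- a finite set $Y\subset\mathbb Z^h$ of *offsets* with values $f\colon Y\to\mathbb Z$;
- a rational polyhedron $C\subseteq\mathbb R^h$ with $O(1)$ constraints;
- a vector $\pi\in\mathbb Q^h$ and a rational $\lambda\ge1$ such that $|c_j-\pi^\top W_j|\le\lambda$ for all $j\in U$.

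A *solution* is a pair $(y,x)\in Y\times\{0,1\}^U$ with $y+Wx\in C$. Its *value* is $f(y)+c^\top x$. It is *good* if this value is non-negative.

A list of tasks *replaces* a task $\mathcal T$ if two conditions hold:

1. If $\mathcal T$ has a good solution, then so does some listed task.
2. A solution of value $\sigma$ of a listed task can be converted into a solution of $\mathcal T$ of value at least $\sigma-O(\rho)$.

Tasks with empty $Y$ or $C$ are discarded. Section 2.7 shows that our recursion has constant depth, and that all its tasks satisfy $h\le H$ and $\nu(W)\le\nu(A)$. In particular, all numbers have $\operatorname{poly}(\varphi)$ bits. We never list all items: sets and vectors are stored by intervals inside the groups.

A *frame* of $W$ is a set $P=\kappa B[-1,1]^{\operatorname{rank}W}$ that contains all columns, where $B$ is a basis of $W$. Lemma 1(a) provides one. For every frame, $[\Lambda(W):\Lambda(B)]=\Theta(\nu(W))$. Therefore
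$$|sP\cap\Lambda(W)|=\Theta\bigl(s^{\operatorname{rank}W}\nu(W)\bigr)\qquad(s\ge1).\tag{3}$$
These points can be listed in time $\tilde O(1)$ each, using the Smith normal form. In particular, a task has $O(\min\{n,\nu(W)\})$ groups.

A task is *normal* if $\Lambda(W)=\mathbb Z^h$, a frame $P$ is given, and $Y\subseteq\rho P$. It is *almost normal* if the last condition is relaxed to $Y\subseteq2\rho P$. In both cases its *size* is
$$\omega=\rho^h\nu(W)=\Theta(\operatorname{vol}\rho P).$$

A *room* of a task is a symmetric convex body $S$ such that $Y$ lies in a translate of $S$ and $\rho W_j\in S$ for all $j\in U$.

**Lemma 2.** *A task with a room $S$ can be replaced, in time $\tilde O(|S\cap\mathbb Z^h|)$, by normal tasks of total size $O(|S\cap\mathbb Z^h|)$. They have the same $U$, $\nu$ and $\lambda$, and $\dim C$ does not increase. Any prescribed frame can be used.*

*Proof.* Let $P$ be the frame and $\Lambda=\Lambda(W)$. Repeatedly choose a remaining offset $y$ and remove the cluster of offsets lying in $y+(\rho P\cap\Lambda)$.

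Let $E$ be a lattice basis of $\Lambda$. For the cluster of $y$, apply the substitution $z=y+Ez'$ to the offsets and to $C$. Write the columns in the basis $E$ and replace $\pi$ by $E^\top\pi$. This gives a normal task equivalent to the cluster.

The sets $y+(\frac\rho2P\cap\Lambda)$ for the chosen offsets are disjoint. They lie in one translate of $(1+\kappa h)S$. The size and time bounds follow from (3) and Lemma 1(b). ∎

### 2.3 Dynamic Programming by Few Changes

The next lemma moves a set $J$ of items into the offsets, provided that we know the solution on $J$ up to few changes.

**Lemma 3.** *Consider an almost normal task. Let $J\subseteq U$ and $x^0\in\{0,1\}^J$ be given by $O(1)$ intervals per group, and let $s\le6\rho$. Call $(y,x_J)\in Y\times\{0,1\}^J$ admissible if $\|x_J-x^0\|_1\le s$.*

*In time $\tilde O(\rho^7\omega\chi)$ we can compute the set $Y'$ of all sums $y+W_Jx_J$ over admissible pairs, and a function $f'\colon Y'\to\mathbb Z$, such that:*

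1. *$f'(y+W_Jx_J)\ge f(y)+c_J^\top x_J$ for every admissible pair;*
2. *every $y'\in Y'$ is the sum of an admissible pair with $f'(y')\le f(y)+c_J^\top x_J+s+1$.*

*For a given $y'$, the latter pair can be found within the same time.*

We call the passage to the task with items $U\setminus J$ and offsets $(Y',f')$ the *elimination* of $J$. It preserves every good solution whose pair $(y,x_J)$ is admissible, and converting a solution back loses at most $s+1$. If $|J|\le\rho$, we take $x^0=0$ and $s=|J|$. We call this *complete* elimination, and it is always a replacement.

*Proof.* A *move* flips one coordinate of $x^0$. It has a vector $\pm W_j$ and a rounded cost $\lceil\pm c_j\rceil$. In each group it suffices to keep the $s$ most valuable additions and the $s$ cheapest removals. This leaves $n'=O(s\,\nu(W))$ moves.

Define $f'(y')$ as the maximum of
$$f(y)+\lceil c_J^\top x^0\rceil+(\text{sum of the rounded costs of the moves}),$$
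taken over all offsets $y$ and all sets of at most $s$ kept moves that lead to $y'$. Both properties follow.

The range of $f'$ exceeds that of $f$ by $O(\rho N)$. The root will have one offset, and the depth is constant. Hence the values in any task lie in an interval of length $O(\rho N)$.

After subtracting $W_Jx^0$, all partial sums lie in $8\rho P$, which has $O(\omega)$ integer points. We use the faster of two methods.

*First method.* Process the groups one by one, keeping the best value for each pair (sum, number of moves). For each group, try all numbers of additions and removals. This takes time $\tilde O(\rho^3\omega\min\{n,\Delta\})$.

*Second method.* Number the moves from $1$ to $n'$. For any set of at most $s$ moves, the product of the pairwise differences of their numbers is at most $(n')^{s^2}$. By Chebyshev's bound, some prime $q=\tilde O(s^2)$ does not divide this product. The moves of the set then have distinct residues modulo $q$.

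Try all primes up to this bound. For each prime, process the residue classes in turn and allow at most one move from each class. Each step is a sumset computation on triples (sum, number of moves, value), after which we discard the triples with more than $s$ moves.

The set $8\rho P\cap\mathbb Z^h$ embeds into $\mathbb Z^h/(17\kappa\rho B)\mathbb Z^h$. This group has order $O(\omega)$ and is a product of at most $h$ cyclic groups. Thus one sumset costs $\tilde O(\omega\cdot\rho\cdot\rho N)$ by fast polynomial multiplication. There are $\tilde O(\rho^4)$ sumsets, so the total is $\tilde O(\rho^7\omega/\varepsilon)$.

In both methods, backtracking recovers a pair. ∎

### 2.4 Construction of a Reserve

We now treat the value as an additional real coordinate. Let $\operatorname{pr}\colon\mathbb R^{h+1}\to\mathbb R^h$ delete this coordinate, and let $\mathbf e$ be its unit vector. A point $p$ lies *below* $p'$ if $p'-p\in\mathbb R_+\mathbf e$. Put
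$$\hat W=\begin{pmatrix}W\\c^\top\end{pmatrix},\qquad \hat P=\{(v,\zeta): v\in P,\ |\zeta-\pi^\top v|\le\lambda\}.$$
The parallelepiped $\hat P$ contains all columns of $\hat W$.

**Definition 4.** An almost normal task with $h\ge1$ is *padded* if it comes with $O(F^h)$ *anchors* $a\in\mathbb Z^h\times\mathbb Q$ such that:

- **(P1)** for every anchor $a$, if $(y,\zeta)\in a+R\hat P$ and $y\in\mathbb Z^h$, then $y\in Y$ and $f(y)\ge\zeta$;
- **(P2)** for every $y\in Y$, the point $(y,f(y))$ lies below a point of $a+t\hat P$ for some anchor $a$.

In (P2), we say that $y$ and the solutions using it are *attached* to $a$.

**Lemma 4.** *A normal task of size $\omega$ can be replaced, in time $\tilde O(\rho^7\omega\chi)$, by:*

- *padded tasks and tasks with $h=0$, of total size $O(\omega)$, in which $h$, $\nu$ and $\dim C$ have not increased;*
- *normal tasks called lifts, of total size $O(FL\omega)$, in which $h$ and $\dim C$ have increased by at most one, and $\nu$ has decreased by a factor of at least $V^{\delta/2}$.*

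*The number $\lambda$ does not change.*

*Proof.* A set $D$ of items is *dissociated* if its subsets have distinct column sums. By (3), $2^{|D|}=O(|D|^hV)$ for such a set, so $|D|\le L$.

If $D$ is a maximal dissociated subset of a set of items, then every column of that set is a $\{0,\pm1\}$-combination of the columns of $D$. Such a $D$ can be found greedily in time $\tilde O(\nu(W))$. For this we maintain a table of these combinations, and take items from the ends of the group intervals.

*Step 1: removing exceptional items.* Put $U_0=U$. Given $U_i$, remove a maximal dissociated subset of the remaining items $k$ times in succession. Let $T_i$ be the union of these $k$ sets, and let $U_{i+1}=U_i\setminus T_i$. Then $|T_i|\le t_0$.

Let $B$ be the basis of $W_{U_{i+1}}$ given by Lemma 1(a). Stop if
$$\Lambda(W_{U_{i+1}})=\Lambda(W_{U_i})\quad\text{and}\quad B\text{ defines a frame of }W_{U_i}.$$

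If we do not stop, then the rank drops or $\nu$ is at least halved. This is clear when the lattices differ. Suppose that they agree, and let $\iota$ be the index of $\Lambda(B)$ in them. Some column of $W_{U_i}$ has a $B$-coordinate of absolute value greater than $\kappa$. Cramer's rule gives $\nu(W_{U_i})>\kappa\iota$, whereas $\nu(W_{U_{i+1}})\le H!\,2^{H^2}\iota=\kappa\iota/2$.

We therefore stop with $i\le H+L$, and $|U\setminus U_i|\le\rho$. Eliminate $U\setminus U_i$ completely. The body $2\rho P$ is a room of the result, so Lemma 2, with the frame defined by $B$, gives normal tasks of total size $O(\omega)$.

Consider one of them with $h\ge1$, and reuse the notation $U,W,B,P,Y,f$ for it. Put $T=T_i$ and $U'=U\setminus T$. We have arranged that:

- $W_{U'}$ generates $\mathbb Z^h$, and $B$ is a basis of $W_{U'}$;
- $T$ is a union of $k$ disjoint sets, and every column of $W_{U'}$ is a difference of two subset sums of *each* of these sets.

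Eliminate $T$ completely. This gives $(Y',f')$ with $Y'\subseteq2\rho P$.

Let $D$ be a maximal dissociated subset of $U'$. Search the $|\det B|$ classes of $B^{-\top}\mathbb Z^h/\mathbb Z^h$ for a vector $\theta\notin\mathbb Z^h$ with
$$\operatorname{dist}(\theta^\top W_j,\mathbb Z)\le1/R\qquad\text{for all }j\in D.\tag{4}$$

*Step 2: such a $\theta$ exists.* To every offset $v\in Y'$ and every column $v$ of $W_{U'}$, append an integer nearest to $\theta^\top v$. Replace $C$ by $C\times\mathbb R$ and extend $\pi$ by zero. The new coordinate is unconstrained, so the solutions do not change.

Let $w$ be the new row. It is independent of the old rows. Indeed, it agrees with $\theta^\top W$ on the columns of $B$, so dependence would force $w=\theta^\top W_{U'}$. Since $W_{U'}$ generates $\mathbb Z^h$, this would give $\theta\in\mathbb Z^h$.

By (4) and the maximality of $D$, we have $|w_j-\theta^\top W_j|\le L/R$ for all $j\in U'$. Subtract $\theta^\top W_{U'}$ from the new row and expand along it. This shows that every minor of order $h+1$ has absolute value at most
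$$(h+1)(L/R)\,\nu(W)\le\nu(W)/V^{\delta/2}.$$

The body $\{(v,\xi):v\in2\rho P,\ |\xi-\theta^\top v|\le FL\}$ is a room. It has $O(FL\rho^h\nu(W))$ integer points. Lemma 2 now produces the lifts.

*Step 3: no such $\theta$ exists.* We claim that the subset sums of $T$ contain $v_0+(RP\cap\mathbb Z^h)$ for some $v_0$.

Let the variables $\xi_j$, $j\in D$, be independent and uniform on $\{0,\dots,R-1\}$. Consider $X=\sum_{j\in D}\xi_jW_j$ in the group $G=\mathbb Z^h/B\mathbb Z^h$. The non-trivial characters of $G$ correspond to the vectors $\theta$ that we tested. For each of them, some $j\in D$ has $\alpha=\operatorname{dist}(\theta^\top W_j,\mathbb Z)>1/R$. Summing a geometric series shows that the corresponding Fourier coefficient of $X$ has absolute value at most $1/(2R\alpha)<1/2$.

By Fourier inversion, the sum of $L$ independent copies of $X$ takes each value in $G$ with probability at least $(1-|G|2^{-L})/|G|$. This is positive because $|G|\le V$. Hence every $v\in RP\cap\mathbb Z^h$ can be written as
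$$v=\sum_{j\in D}\eta_jW_j+B\eta',\qquad \eta_j\in\{0,\dots,RL\},\quad\eta'\in\mathbb Z^h .$$
Here $B\eta'\in(R+RL^2)P$, so $\|\eta'\|_\infty\le Q$. Thus $v$ is a combination of a fixed list of at most $L+H$ columns of $W_{U'}$, with integer coefficients in $[-Q,Q]$.

Assign $2Q$ of the $k$ disjoint sets forming $T$ to each column of this list. In each assigned set, fix a "plus" subset and a "minus" subset whose sums differ by that column. To realize a coefficient $\eta$, take the plus subset in $Q+\eta$ of these sets and the minus subset in the others. Let $v_0$ be the sum obtained when all coefficients are zero. This proves the claim, and $v_0\in t_0P$.

It remains to define the anchors. Partition $Y$ into $O(F^h)$ parts, each contained in a translate of $RP$. Write $\tilde f(y)=f(y)-\pi^\top y$, and define $\tilde f'$ in the same way. In each part choose $y_1$ maximizing $\tilde f$, and create the anchor
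$$a=(y_0,\ \pi^\top y_0+\beta),\qquad y_0=y_1+v_0,\qquad\beta=\tilde f(y_1)-2t_0\lambda .$$

For $v\in RP\cap\mathbb Z^h$, the claim and Lemma 3 give $y_0+v\in Y'$ and
$$\tilde f'(y_0+v)\ge\tilde f(y_1)-t_0\lambda\ge\beta+R\lambda .$$
This is (P1).

For (P2), write $y'\in Y'$ as $y+W_Tx_T$ using the second property of Lemma 3. Take the anchor of the part containing $y$. Then $y'-y_0\in(2R+2t_0)P\subseteq tP$, and
$$\tilde f'(y')\le\tilde f(y_1)+t_0\lambda+t_0+1\le\beta+t\lambda .$$
Hence the task with items $U'$ and offsets $(Y',f')$ is padded. The eliminations dominate the running time. ∎

### 2.5 Macbeath Regions

For a padded task, put
$$Z=\hat W[0,1]^U,\qquad \hat C=C\times[-\rho,\infty),\qquad\Omega=\hat C-Z,\qquad\Omega^+=\Omega+4t\hat P .$$
Thus $\Omega$ consists of the points that have a fractional completion of value at least $-\rho$.

A linear function can be maximized over $Z$ by one binary search per group. By Section 2.1, each linear program below costs $\tilde O(\nu(W))$. It also yields a vector in $[0,1]^U$ that is constant on $O(1)$ intervals per group.

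For $p\in\Omega^+$, define the *gap* and the *clipped Macbeath region* by
$$\gamma(p)=\max\{s:p-s\mathbf e\in\Omega^+\},\qquad M(p)=\{v: p\pm v\in\Omega^+,\ \operatorname{pr}v\in\rho P\}.$$
The function $\gamma$ is finite, non-negative and concave. The set $M(p)$ is a symmetric polytope containing $\gamma(p)\mathbf e$. Moving $p$ upwards can only enlarge $M(p)$. If $p\in\Omega$, then $M(p)\supseteq4t\hat P$.

**Lemma 5.** *Suppose that $\gamma(p')\le\gamma(p)$ and that the projections of $p+M(p)/15$ and $p'+M(p')/15$ intersect. Then $p'$ lies below a point of $p+M(p)/2$.*

*Proof.* Choose $v\in M(p)$ and $v'\in M(p')$ with $\operatorname{pr}(p+v/15)=\operatorname{pr}(p'+v'/15)$. Concavity gives
$$\gamma(p+v/15)\ge\tfrac{14}{15}\gamma(p),\qquad \gamma(p'+v'/15)\le2\gamma(p')-\gamma(p'-v'/15)\le\tfrac{16}{15}\gamma(p').$$
Put $w=(v+2\gamma(p)\mathbf e)/3\in M(p)$ and $w'=v'/3$. The two inequalities show that $p'+w'/5$ lies below $p+w/5$.

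Raise $p'$ to a point $p''$ with $p''+w'/5=p+w/5$. Since $w'\in M(p'')$, the set $\Omega^+$ contains
$$p+\tfrac15w+\tfrac45w'\qquad\text{and}\qquad p+\tfrac15w-\tfrac65w' .$$
Combine each of these points with $p-w\in\Omega^+$, using the weights $5/6$ and $1/6$. We obtain $p+\frac23w'\in\Omega^+$ and $p-w'\in\Omega^+$. Therefore $w'\in\frac32M(p)$, and $p''-p=(w-w')/5\in M(p)/2$. ∎

### 2.6 Processing a Padded Task

**Lemma 6.** *For a padded task of size $\omega$, in time $\tilde O(F^{2H}\rho^7\omega\chi)$ we can either find a solution of value at least $-\rho$, or replace the task by normal tasks of two kinds:*

- *Slices, of total size $O(F^{H+1}\omega)$. In them, $\dim C$ has decreased and $\lambda$ is unchanged.*
- *Boundary tasks, of total size $O(\omega)$. In them, $\lambda$ has grown by at most a constant factor, and either $h$ has decreased or $\nu\lambda$ has decreased by a factor of at least $\sqrt F$.*

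*None of $h$, $\nu$ and $\dim C$ increases.*

*Proof.* We distinguish the anchors inside and outside $\Omega$.

*Step 1: an anchor $a\in\Omega$.* Choose $z^1\in\operatorname{pr}((a+Z)\cap\hat C)$, and put
$$\Phi=\operatorname{pr}\bigl((a+t\hat P+Z)\cap\hat C\bigr),\qquad \Phi_0=z^1+\frac R{2t}(\Phi-z^1).$$
Every good solution $(y,x)$ attached to $a$ has $y+Wx\in\Phi$. By convexity,
$$\Phi_0\subseteq\operatorname{pr}\bigl((a+\tfrac R2\hat P+Z)\cap\hat C\bigr).$$
Apply the flatness algorithm to $\Phi_0$, which has the same affine hull as $\Phi$.

Suppose that it finds an integer point. Compute $x\in[0,1]^U$ and $p\in a+\frac R2\hat P$ such that $p+\hat Wx\in\hat C$ projects to this point. We round $x$ as follows.

Within each group, move the mass of $x$ to the most valuable items. This only raises $p+\hat Wx$ and leaves at most one fractional coordinate per group. Next scan the groups, cancelling linear dependencies among the fractional columns of $\hat W$. This preserves $\hat Wx$ and leaves at most $h+1$ fractional coordinates.

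Put $\bar x=\lfloor x\rfloor$. The point $(y,\zeta)=p+\hat W(x-\bar x)$ lies in $a+R\hat P$, and $y$ is integral. By (P1), $(y,\bar x)$ is a solution of value at least $-\rho$.

If the affine hull has no integer point, then no good solution is attached to $a$. In the remaining case, we have $d\in\mathbb Z^h$ in whose direction $\Phi$ has positive width $O(t/R)=O(F)$. For each integer $\beta\in d^\top\Phi$, replace $C$ by $C\cap\{z:d^\top z=\beta\}$ and apply Lemma 2 with the room $2\rho P$. These are the slices. Since $d^\top z$ is not constant on $\Phi\subseteq C$, the dimension of $C$ drops. Summing over the anchors gives the size bound.

*Step 2: choosing centres.* For every anchor $a\notin\Omega$, choose a point of $(a+t\hat P)\cap(\Omega+\rho\mathbf e)$, if there is one. Such a point exists whenever a good solution is attached to $a$.

Scan the chosen points in order of non-increasing gap. Declare $p$ a *centre* if $\operatorname{pr}(p+M(p)/15)$ is disjoint from the corresponding sets of the earlier centres. All these sets lie in $4\rho P$. Hence
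$$\sum_{\text{centres }p}\operatorname{vol}\operatorname{pr}M(p)=O(\omega).\tag{5}$$

Let $(y,x^*)$ be a good solution attached to an anchor outside $\Omega$. Then $(y,f(y))$ lies below a point of $p'+2t\hat P$ for a chosen point $p'$. By Lemma 5, $p'$ lies below a point of $p+M(p)/2$ for some centre $p$. Since $2t\hat P\subseteq M(p)/2$,
$$(y,f(y))\text{ lies below some }q\in p+M(p).\tag{6}$$
For each centre $p$, we now construct a task that preserves all good solutions satisfying (6).

*Step 3: long columns change little.* Let $M'=M(p)\cap\rho\hat P$. By Lemma 1(a), compute a parallelepiped
$$\Pi=\{v:|\phi_i(v)|\le1,\ i=1,\dots,h+1\}\qquad\text{with}\qquad M'\subseteq\Pi\subseteq O(1)\,M' .$$
Put $J=\{j\in U:\rho\hat W_j\notin(h+1)\Pi\}$. By convexity, $U\setminus J$ meets each group in an interval. Compute $x^p\in[0,1]^U$ with $p+\hat Wx^p\in\hat C$.

Let $(y,x^*)$ be good and satisfy (6). Then $q+\hat Wx^*\in\hat C$. Since $2p-q\in\Omega^+$, there is also $x'\in[0,1]^U$ with $2p-q+\hat Wx'\in\hat C+4t\hat P$. The average $\tilde x=(x^*+x^p+x')/3$ therefore satisfies
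$$p+\hat W\tilde x\in\hat C+4t\hat P .$$
If $|g_j|\le|x_j^*-x_j^p|/3$ for all $j$, then $\tilde x\pm g\in[0,1]^U$, and so $p\pm\hat Wg\in\Omega^+$. Consequently,
$$|g|\le|x^*-x^p|/3\ \text{ and }\ \|g\|_1\le\rho\quad\Longrightarrow\quad\hat Wg\in M'.\tag{7}$$

We claim that $\|x_J^*-x_J^p\|_1<3\rho$. Otherwise, choose $g\ge0$ as in (7), supported on $J$, with $\|g\|_1=\rho$. We may change the signs of its coordinates in (7). This gives $\sum_jg_j|\phi_i(\hat W_j)|\le1$ for every $i$. Summing over $i$ and using the definition of $J$, we obtain the contradiction
$$h+1\ge\sum_{j\in J}g_j\max_i|\phi_i(\hat W_j)|>h+1 .$$

Let $x^0$ be a coordinatewise nearest binary vector to $x_J^p$. The claim and (7) give
$$\|x^*_J-x^0\|_1\le6\rho,\qquad W_J(x_J^*-x_J^p)\in3\operatorname{pr}M(p).$$

By Lemma 1(a), compute a symmetric parallelepiped $S$ of volume $O(\operatorname{vol}\operatorname{pr}M(p))$ that contains both $4\operatorname{pr}M(p)$ and $(h+1)\operatorname{pr}\Pi$. Eliminate $J$, using $x^0$ and $s=6\rho$. Keep only the offsets in
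$$\operatorname{pr}p+W_Jx_J^p+S .$$
By (6), the offset $y+W_Jx_J^*$ is kept, so our good solution is preserved.

The body $S$ is a room of the new task and contains $P$. By Lemmas 1(c) and 2, normalization gives tasks of total size $O(\operatorname{vol}\operatorname{pr}M(p))$. These are the boundary tasks. By (5), their total size over all centres is $O(\omega)$.

*Step 4: progress.* We choose the new $\pi$ and $\lambda$ before this normalization. Let $\mu=\max\{s:s\mathbf e\in\Pi\}$. We have $\rho\mathbf e\in M'$, because $p\in\Omega+\rho\mathbf e$ and $\lambda\ge1$. Hence $\rho\le\mu=O(\rho\lambda)$.

A facet of $\Pi$ through $\mu\mathbf e$ gives a vector $\pi'$ such that $|\zeta-\pi'^\top v|\le\mu$ for all $(v,\zeta)\in\Pi$. Thus $\pi'$ and
$$\lambda'=(h+1)\mu/\rho$$
are valid for the items of $U\setminus J$, and $1\le\lambda'=O(\lambda)$.

Let $a\notin\Omega$ be the anchor for which $p$ was chosen. There is a linear functional $\phi$ with $\max_{\hat P}\phi=1$ and $\phi\le\phi(a)$ on $\Omega$. Then $\phi\le\phi(p)+5t$ on $\Omega^+$, so $|\phi|\le5t$ on $M'$. In coordinates where $\hat P=[-1,1]^{h+1}$, some coefficient of $\phi$ has absolute value at least $1/(h+1)$. Therefore
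$$\operatorname{vol}M'=O(t/\rho)\cdot\operatorname{vol}(\rho\hat P)=O(t/\rho)\cdot\rho^{h+1}\nu(W)\lambda .$$

The vertical chord length of $\Pi$ is a concave function on $\operatorname{pr}\Pi$ that equals $2\mu$ at the origin. It is therefore at least $\mu$ on $\frac12\operatorname{pr}\Pi$, which gives $\mu\operatorname{vol}\operatorname{pr}\Pi=O(\operatorname{vol}M')$.

If $W_{U\setminus J}$ has rank less than $h$, then normalization decreases $h$. Otherwise, since its columns lie in $\frac{h+1}\rho\operatorname{pr}\Pi$,
$$\nu(W_{U\setminus J})\,\lambda'=O\bigl(\rho^{-h-1}\mu\operatorname{vol}\operatorname{pr}\Pi\bigr)=O(L^4/F)\cdot\nu(W)\lambda\le\nu(W)\lambda/\sqrt F .$$

Altogether we used $O(F^{2h})$ linear programs, $O(F^h)$ flatness computations and eliminations, and $O(F^{h+1})$ normalizations. This gives the time bound. ∎

### 2.7 Putting Things Together

For an integer threshold $\beta$, the root task has all items and
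$$W=A,\quad Y=\{0\},\quad f(0)=-\beta,\quad C=\{z:b^-\le z\le b^+\},\quad\pi=0,\quad\lambda=N .$$
In a basis of the lattice generated by its columns, it is normal and has size at most $\rho^m\Delta$.

**Algorithm 1** (test of a threshold $\beta$).

1. Put the root task on a stack.
2. While the stack is not empty:
   1. Remove a task and apply Lemma 4. Push the lifts.
   2. Check the tasks with $h=0$ directly for a good solution.
   3. Apply Lemma 6 to each padded task. Push the slices and the boundary tasks.
   4. If a solution has been found, convert it into a solution of the root and return it.
3. Report failure.

*Depth.* Follow one branch of the recursion. The quantity $\nu$ starts at most $V$, never increases, and stays at least one. Hence the branch has at most $2/\delta$ lifts.

Only lifts increase $h$ or $\dim C$, each by at most one. Thus $h\le H$. For the same reason, there are at most $H$ slices and at most $H$ boundary steps that decrease $h$.

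The product $\nu\lambda\ge1$ starts at most $V^3$. It can grow only at these last steps, and only by a constant factor. Every other boundary step divides it by at least $\sqrt F\ge V^{\delta/(2H^2)}$. The depth is therefore $O(1)$.

*Total size.* Give a normal task that is preceded by $l$ lifts the potential
$$\Psi=\omega\cdot\bigl(F^{H+1}\bigr)^{2(2/\delta-l)+\dim C}\ \ge\ \omega .$$
Lifts and slices multiply the total size by $O(F^{H+1})$, but they decrease the outer exponent by at least one. Boundary tasks multiply the total size by $O(1)$ and do not increase this exponent. So the children of a task have total potential $O(\Psi)$.

Since the depth is constant, all tasks together have size
$$O\bigl(\rho^m\Delta\cdot F^{2H(H+1)}\bigr)=O\bigl(\Delta\cdot V^{(2m+4)\delta}\bigr).\tag{8}$$
By Lemmas 4 and 6, each unit of size costs $\tilde O(F^{2H}\rho^7\chi)=\tilde O(V^{16\delta}\chi)$. Including the preprocessing, Algorithm 1 takes time
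$$\tilde O\bigl(n+V^{(2m+20)\delta}\cdot\Delta\cdot\chi\bigr).$$

*Error.* Every step of the recursion is a replacement. Hence Algorithm 1 succeeds whenever the scaled optimum is at least $\beta$. Every vector that it returns is feasible and has scaled cost at least $\beta-K\rho$, where the constant $K$ depends only on $m$ and $\delta$.

Failure at $\beta=-N\|u\|_1$ proves infeasibility. Otherwise, binary search with $O(\varphi)$ calls finds a successful integer threshold $\beta$ such that $\beta+1$ either fails or exceeds $N\|u\|_1$. The scaled optimum is then less than $\beta+1$, so the scaled error is at most $K\rho+1$.

Choose $N=\lceil(K\rho+1)/\varepsilon\rceil$, which is at most $V^2$ for large $V$. In the original costs, the error is at most $\varepsilon\|c\|_\infty$. This proves Theorem 2.

For the $m$-BKP, set $c_j=0$ whenever $u_j=0$ or $A_j\not\le b$. These variables vanish in every feasible solution. Now $\|c\|_\infty\le\mathrm{OPT}$, so Theorem 2 with $b^-=0$ and $b^+=b$ gives a solution of value at least $(1-\varepsilon)\mathrm{OPT}$. This proves Theorem 1. ∎

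**Remark 4.** Suppose that $(\max,+)$-convolution of length $s$ takes time $\tilde O(s^{\varrho})$, where $1\le\varrho\le2$. In the second method of Lemma 3, keep only the best value for each pair (sum, number of moves). Each sumset then becomes one such convolution of length $O(\rho\omega)$. By (8), the term $\Delta$ inside the minimum in (2) can be replaced by $\Delta^{\varrho-1}$. The value $\varrho=1.99985$ is available deterministically [4, Lemma H.1].

## 3 Proof of Theorem 3

Let $a_1,\dots,a_n\in\{1,\dots,\tau\}$ be a Subset Sum instance with target $\tau$. We may assume that the numbers are not all equal. We use the classical encoding of an equation by two complementary knapsack constraints, together with a cardinality row.

For each $r\in\{1,\dots,n\}$, consider the $3$-BKP with $u=\mathbf 1$ and
$$A=\begin{pmatrix}1&\cdots&1&0\\a_1&\cdots&a_n&0\\\tau-a_1&\cdots&\tau-a_n&1\end{pmatrix},\qquad b=\begin{pmatrix}r\\\tau\\(r-1)\tau\end{pmatrix},\qquad c=(1,\dots,1,0)^\top .$$

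The optimum is at most $r$. For a choice of exactly $r$ numbers, the second row says that their sum is at most $\tau$, and the third row says that it is at least $\tau$. So the optimum equals $r$ exactly when some $r$ numbers sum to $\tau$. An FPTAS with $\varepsilon=1/(n+1)$ decides this.

To compute $\Delta(A)$, add the second row to the third and subtract $\tau$ times the first. The third row becomes $(0,\dots,0,1)$. Thus $A$ has rank $3$, and
$$\Delta(A)=\max_{i,j}|a_i-a_j|\le\tau .$$
For $m>3$, append zero rows. Running the FPTAS for all $n$ values of $r$ proves the theorem. ∎

These matrices have $\Delta_1^3=\Theta(\tau^3)$, so they also illustrate the difference between the two parameters in Remark 1.

## Conclusion

For fixed $m$ and $\delta>0$, the $\Delta$-modular $m$-BKP has a deterministic FPTAS whose complexity is bounded by both
$$\tilde O\bigl(n+(\Delta/\varepsilon)^{1+\delta}\bigr)\quad\text{and}\quad\tilde O\bigl(n\cdot(1/\varepsilon)^\delta\cdot\Delta^{1+\delta}\bigr).$$
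The earlier bound was $O(n\cdot(1/\varepsilon)^{m+3}\cdot\Delta)$. See Theorem 1 and Corollary 1. The same bounds hold for the $m$-BILP with additive error $\varepsilon\|c\|_\infty$, by Theorem 2.

By Theorem 3, for $m\ge3$ the exponent of $\Delta$ cannot go below one without a corresponding improvement for Subset Sum. We do not know whether the factor $(\Delta/\varepsilon)^\delta$ can be made polylogarithmic.
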